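# Sniffer Channel Assignment with Unknown Smoothness: Near-Optimal 0.85-Regret, Polylogarithmic for Monotone Capture Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Passive monitoring of a small cell cognitive radio network requires assigning $S$ sniffers to the changing channels of $N$ base stations, while learning how the capture probability depends on the measured signal quality. Under a Hölder condition with known exponent $\alpha$, Chen, Lu, Zhou and Xu bounded the regret over $T$ slots against one half of the optimal utility by $O(NS^2T^{\frac{2\alpha+1}{3\alpha+1}}\log T)$. In this paper, we give a polynomial-time algorithm, POSA (Probing Online Sniffer-channel Assignment), that competes with 0.85 of the optimal utility and is given no smoothness parameter. Under the same condition, its regret is $\tilde O(SN+SN^{\frac{\alpha}{1+\alpha}}T^{\frac{1}{1+\alpha}})$ for any number of channels. If the capture probabilities are also nondecreasing in the signal quality, the same algorithm has regret $O(SN^2\log^6T)$. For $\alpha\le1$ and large $T$, we prove that both bounds are optimal up to powers of $\log T$, the second when $N\ge10$.**

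## I. Introduction

Small cell cognitive radio networks let unlicensed users share licensed spectrum, so their operators need a record of what is transmitted. Sniffers provide this record. A sniffer listens to one channel at a time and may miss packets, and the available channels change from slot to slot. The monitoring system must therefore solve a sniffer channel assignment (SCA) problem while it learns the capture probabilities.

Chen, Lu, Zhou and Xu [1] modeled this task as a contextual combinatorial bandit whose context is the sniffer's signal-to-interference-plus-noise ratio (SINR). Their main result [1, Theorem 2] bounds the expected $\frac12$-regret by
$$O\big(NS^2w^{\max}T^{\frac{2\alpha+1}{3\alpha+1}}\log T\big), \tag{1}$$
where $w^{\max}$ is the largest channel weight. For Lipschitz probabilities the exponent is $3/4$. Adaptive discretization [3] lowers the worst-case exponent for such problems to essentially $2/3$.

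Three issues remain. Firstly, these algorithms are tuned to a smoothness that an operator does not know. Secondly, the benchmark in (1) concedes half of the utility. Thirdly, the bounds gain nothing when a higher SINR can only help a sniffer. Our contributions address these issues as follows. Here $w^{\max}$, the Hölder parameters and the ratio $\delta$ are constants, and $\tilde O$ hides powers of $\log T$.

1) We design a learning algorithm, POSA, that needs no smoothness parameter. Under the Hölder condition of [1], its $\delta$-regret is $\tilde O(SN+SN^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}})$ for every $\delta$ strictly below the ratio of its offline solver. The Lipschitz exponent becomes $1/2$.

2) If the capture probabilities are also nondecreasing in the SINR, the same algorithm has $\delta$-regret $O(SN^2\log^6T)$. It is not told that monotonicity holds. Both bounds allow adaptively chosen contexts and are independent of the number of channels.

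3) We give a deterministic offline solver with which both bounds hold in polynomial time for every $\delta\le0.853$.

4) For $\alpha\le1$ and large $T$, we prove matching lower bounds up to powers of $\log T$. The monotone lower bound requires $N\ge8/\delta$.

Section II discusses earlier work and Section III states the model. Section IV gives the offline solver. Section V presents POSA and the main theorem, Section VI gives the lower bounds, and Section VII concludes.

## II. Related Work

The algorithm of [1] builds on the framework of [2], which explores a fixed partition of the context space. For Lipschitz means, [3] refines the partition adaptively and obtains approximation regret $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$, where $\bar D$ is at most the context dimension. Gaussian process models are treated in [4]. For additive rewards, [5] obtains minimax square-root regret with a general finite function class. These bounds hold at the full ratio of the offline solver and are polynomial in $T$. We give up an arbitrarily small part of that ratio in exchange for faster rates.

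The benefit of such slack is known without contexts. It follows from [6, Theorem 3.1] for finitely many arms, and [7] obtains horizon-independent regret against a fixed combinatorial action at any factor below that of its linearization. Problem-dependent logarithmic $\frac12$-regret for unconstrained submodular maximization appears in [8]. By contrast, our benchmark changes in every slot and depends on unknown nonparametric functions.

For exact regret, adaptation to unknown smoothness at the minimax rate is impossible in general [9], [10]. Monotone mean rewards are studied in [11], where exact regret remains polynomial. Our estimator is a variant of Lepski's method [12] and of the intersection of confidence intervals [13]. We combine it with two exploration rules that control the error on all available channels at once.

The offline problem is a submodular welfare problem. It admits ratio $1-1/e$ [14], and slightly more with demand queries [15]. Our solver follows the primal-dual scheme of Chakrabarty and Goel [16] for budgeted allocation. Kell and Sun [17] extended that scheme to concave utilities, with a ratio that depends on the largest item value. Item values are unbounded here, so we use a dual bound that treats large items separately, in the spirit of the water-filling relaxation of Feng, Hu and Li [18].

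## III. System Model

### A. Network and Passive Monitoring System

We use the model of [1], with $N$ small cell base stations (SBSs) and $S$ sniffers. At the start of slot $t\le T$, the controller sees:

- a finite set $\mathcal H^t$ of channels, each with an operating SBS $n(k)$ and a weight $w_k^t\in[0,w^{\max}]$;
- for each sniffer $s$, the set $\mathcal C_s^t\subseteq\mathcal H^t$ of channels it can monitor;
- for each $k\in\mathcal C_s^t$, a context $\phi_{s,k}^t\in[0,1]$, which is the normalized SINR.

These data may depend arbitrarily on the past. The controller then chooses $a_s^t\in\mathcal C_s^t\cup\{null\}$ for every $s$. Several sniffers may share a channel.

### B. Context-Aware Capture Probability

Each sniffer-SBS pair has an unknown function $\mu_{s,n}:[0,1]\to[0,1]$, its expected non-outage probability. Write $\mu_{s,k}^t=\mu_{s,n(k)}(\phi_{s,k}^t)$. An assigned sniffer observes a non-outage fraction $X_s^t\in[0,1]$. Given the past, the data of slot $t$ and the controller's choices, $X_s^t$ has mean $\mu^t_{s,a_s^t}$.

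**Assumption 1** (Hölder Condition). *There are $L,\alpha>0$ such that $|\mu_{s,n}(\phi)-\mu_{s,n}(\phi')|\le L|\phi-\phi'|^\alpha$ for all $s,n,\phi,\phi'$.*

We measure the distance from monotonicity by the *defect*
$$\nu=\max_{s,n}\ \sup_{\phi\le\phi'}\big(\mu_{s,n}(\phi)-\mu_{s,n}(\phi')\big)\ge0 .$$

The case $\nu=0$ is physically natural. In [1], a packet is captured when the sniffer's SINR is at least the user's. Suppose that the user's SINR has distribution function $F_n$ and is independent of the sniffer's SINR and context. Suppose also that the sniffer's SINR during the slot is stochastically nondecreasing in its context. Then $\mu_{s,n}(\phi)=\mathbb E[F_n(\mathrm{SINR}_s)\mid\phi]$ is nondecreasing. Monotonicity is not assumed in [1], and we state it wherever we use it.

### C. System Utility and Regret

For probabilities $\boldsymbol p=(p_{s,k})$, the utility of an assignment $\boldsymbol a$ is
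$$u^t(\boldsymbol a;\boldsymbol p)=\sum_{k\in\mathcal H^t}w_k^t\Big(1-\prod_{s:\,a_s=k}(1-p_{s,k})\Big).$$
With $\mathrm{OPT}^t=\max_{\boldsymbol a}u^t(\boldsymbol a;\boldsymbol\mu^t)$, the $\delta$-regret is
$$R^\delta(T)=\sum_{t=1}^T\big(\delta\,\mathrm{OPT}^t-u^t(\boldsymbol a^t;\boldsymbol\mu^t)\big).$$
It is nondecreasing in $\delta$. When the sniffers' outcomes are conditionally independent, $u^t(\boldsymbol a^t;\boldsymbol\mu^t)$ is the expected realized utility.

As usual, the benchmark knows the means but not the noise, and we read (1) in this sense. A benchmark that saw the noise would force linear regret, already for one sniffer and many channels with independent rare successes.

## IV. Sniffer Channel Assignment with Oracle Information

In this section $\boldsymbol p$ is known and we omit $t$. A *$\rho$-solver* returns, for every input, an assignment whose utility is at least $\rho$ times the optimum. We count arithmetic operations and evaluations of $\exp$ and $\ln$ at unit cost.

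### A. An Auction for Sniffers

Let $z_{s,k}=-\ln(1-p_{s,k})\in[0,\infty]$ and $v(z)=1-e^{-z}$. A set $A$ of sniffers on channel $k$ earns $w_kv(Z_k(A))$, where $Z_k(A)=\sum_{s\in A}z_{s,k}$. For a *level* $\tau\ge0$, define
$$g(\tau)=1-(1+\tau)e^{-\tau}\ge0,\qquad h_\tau(z)=\int_0^ze^{-\max\{x,\tau\}}\,dx .$$
The function $g(\tau)+h_\tau(z)$ equals $v(z)$ for $z\ge\tau$. For $z\le\tau$ it is the tangent to $v$ at $\tau$, so it dominates $v$ everywhere. Also, $h_\tau$ is concave with $h_\tau(0)=0$, hence subadditive. Therefore
$$v(Z_k(A))\le D_k(A,\tau):=g(\tau)+\sum_{s\in A}h_\tau(z_{s,k}). \tag{2}$$

Fix $\kappa=0.1723$. Call a state $(A,\tau)$ of channel $k$ *deficient* if $D_k(A,\tau)>(1+\kappa)v(Z_k(A))$. A deficient state is *overloaded* if $Z_k(A)>\tau$ and *underloaded* otherwise. At level $\tau_k$, channel $k\in\mathcal C_s$ *bids* $w_kh_{\tau_k}(z_{s,k})$ for sniffer $s$.

> **Algorithm 1** Sniffer Auction
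>
> **Input:** probabilities, weights, and a step $\eta\in(0,\kappa]$.
>
> 1. Set all levels to $0$. Give every sniffer with $\mathcal C_s\ne\varnothing$ to a highest bidder.
> 2. While some channel $k$ is overloaded:
>    - if a sniffer held by $k$ has a strictly higher bid elsewhere, move that sniffer to a highest bidder;
>    - otherwise, increase $\tau_k$ by $\eta$.
> 3. Return the assignment.

### B. Approximation Guarantee

**Lemma 1.** *For every channel:*

*(i) adding a sniffer to a state that is not underloaded does not make it underloaded;*

*(ii) an overloaded state has $Z_k(A)>\tau+\kappa$ and $\tau<2\ln(24S)$;*

*(iii) removing one sniffer from an overloaded state does not make it underloaded.*

*Proof.* Put $\lambda=e^{-\tau}$. A state with load $Z\le\tau$ is underloaded exactly when
$$F(Z):=(1+\kappa)v(Z)-g(\tau)-\lambda Z<0 .$$
Since $F$ is increasing on $[0,\tau]$, (i) follows.

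For (ii), suppose the load is $Z=\tau+x$ with $0<x\le\kappa$. Since $h_\tau(z)\le\lambda z$,
$$D_k-v(Z)\le\lambda(x-1+e^{-x})=\lambda\int_0^xv(y)\,dy\le\kappa v(Z),$$
so the state is not deficient. Next suppose $Z>\tau\ge2\ln(24S)$. Then $h_\tau\le(1+\tau)e^{-\tau}\le2e^{-\tau/2}\le1/(12S)$ and $v(Z)\ge1/2$. Hence $D_k\le v(\tau)+1/12\le(1+\kappa)v(Z)$, and again the state is not deficient.

For (iii), let $x$ be the value $z_{s,k}$ of the removed sniffer and $Z$ the remaining load. We may assume $Z\le\tau<Z+x$. For $y\in[0,\infty]$ and finite $Y\ge0$,
$$(1+\lambda Y)v(y+Y)-v(y)-\lambda Y=e^{-y}\big(1-(1+\lambda Y)e^{-Y}\big)\ge0. \tag{3}$$
Consider the state before the removal. If $x\ge\tau$, then $D_k=v(x)+\lambda Z$. If $x<\tau$, then $D_k=v(\tau)+\lambda Y$ with $Y=Z+x-\tau\in(0,Z)$. In both cases (3) gives $D_k\le(1+\lambda Z)v(Z+x)$.

The state was deficient, so $\lambda Z>\kappa$. Thus $\kappa e^\tau<Z\le\tau$, and
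$$F(Z)\ge F(\kappa e^\tau)=(1+\tau)e^{-\tau}-(1+\kappa)e^{-\kappa e^\tau}.$$
It remains to show that, for all $\tau\ge0$,
$$\psi(\tau):=\ln(1+\tau)-\tau+\kappa e^\tau-\ln(1+\kappa)\ge0 .$$

The derivative $\psi'(\tau)=\kappa e^\tau-\tau/(1+\tau)$ is strictly convex. It satisfies $\psi'(0)>0$, $\psi'(1)<0$ and $\psi'(1.122)>0.5291-0.5288>0$. So $\psi$ is minimized at $0$ or at a root $\tau_1\in(1,1.122)$ of $\psi'$. We have $\psi(0)=\kappa-\ln(1+\kappa)>0$ and
$$\psi(\tau_1)=\Big[\ln(1+\tau_1)-\frac{\tau_1^2}{1+\tau_1}\Big]-\ln(1+\kappa).$$
The bracket has derivative $(1-\tau_1-\tau_1^2)/(1+\tau_1)^2<0$ for $\tau_1\ge1$. Its value at $1.122$ exceeds $0.1591$, whereas $\ln1.1723<0.1590$. Hence $\psi(\tau_1)>0$. □

**Theorem 1.** *With $K$ channels, Algorithm 1 stops after $O(SK\eta^{-1}\log(2S))$ iterations. It is a $\rho$-solver with $\rho=e^{-\eta}/1.1723>0.85302\,e^{-\eta}$.*

*Proof.* Two invariants hold. First, no channel is underloaded. This is true at level $0$. Moves preserve it by Lemma 1(i) and (iii), and level increases preserve it by (ii), since $\eta\le\kappa$.

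Second, the holder of each sniffer bids at least $e^{-\eta}$ times the highest bid. Indeed, bids never rise, and a level is increased only when its channel is a highest bidder for all its sniffers. The increase multiplies that channel's bids by at least $e^{-\eta}$.

By (ii), there are $O(K\eta^{-1}\log(2S))$ level increases. A sniffer leaves a channel only if that channel's level has increased since its arrival. So there are at most $S$ moves per increase, which bounds the number of iterations.

At termination no channel is deficient. Let $A_k$ be the final sets and $\boldsymbol a$ the returned assignment. By (2), every assignment has utility at most
$$\sum_kw_kg(\tau_k)+\sum_s\max_{k\in\mathcal C_s}w_kh_{\tau_k}(z_{s,k})\le e^\eta\sum_kw_kD_k(A_k,\tau_k)\le e^\eta(1+\kappa)\,u(\boldsymbol a;\boldsymbol p),$$
where an empty maximum is $0$. □

## V. Online Sniffer Channel Assignment under Unknown Smoothness

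### A. The POSA Algorithm

POSA explores in a constant fraction $\varepsilon$ of the slots. This costs a factor $1-\varepsilon$ in the ratio and nothing in the additive regret. Its parameters are
$$J_0=\lceil\log_2T\rceil,\qquad J=J_0^2,\qquad G=\lceil\varepsilon^{-1}\ln T\rceil,\qquad b=\varepsilon^{-1}\ln\big(2(J+1)T^2\big).$$

*1) Estimation:* For $0\le j\le J$, split $[0,1]$ into $2^j$ equal intervals, half-open except for the last. A *cell* of depth $j$ is a pair $c=(n,I)$ of an SBS and one such interval. For sniffer $s$, channel $k$ *lies in* $c$ if $n(k)=n$ and $\phi^t_{s,k}\in I$.

Each sniffer stores the number $C(c)$ and the sum $Y(c)$ of its past observations in every visited cell. Both are zero for other cells. Define the interval
$$\mathcal V(c)=\{m\in[0,1]:(1-\varepsilon)mC(c)-b\le Y(c)\le(1+\varepsilon)mC(c)+b\}.$$
It contains $Y(c)/C(c)$ if $C(c)>0$, and it equals $[0,1]$ otherwise.

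To compute $\hat p^t_{s,k}$, start from the value $1$. For $j=0,1,\dots,J$ in this order, replace the current value by the nearest point of $\mathcal V(c_j)$, where $c_j$ is the depth-$j$ cell in which $k$ lies.

*2) Probes:* Give each $k\in\mathcal C_s^t$ the grade $\min\{G,\lfloor\varepsilon^{-1}\ln(1/\hat p^t_{s,k})\rfloor\}$, which is $G$ if $\hat p^t_{s,k}=0$. Group the channels by SBS and grade. From each nonempty group, put one channel of largest context and one of smallest context into the *probe set* $\mathcal P_s^t$. Thus $|\mathcal P_s^t|\le2N(G+1)$.

The estimates within a group are nearly equal. Under monotonicity, a large error anywhere in the group therefore shows up at one of its two probes.

> **Algorithm 2** POSA
>
> **Input:** $T$, $\varepsilon$, and a $\rho$-solver. In each slot $t$:
>
> 1. Observe the channels, weights and contexts. Compute $\hat{\boldsymbol p}^t$ and the probe sets.
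> 2. *Exploitation.* With probability $1-\varepsilon$, play the solver's assignment for $\hat{\boldsymbol p}^t$.
> 3. *Exploration.* Otherwise, every sniffer with $\mathcal C_s^t\neq\varnothing$ follows one of two rules, each with probability $1/2$:
>    - (E1) draw $j$ uniformly from $\{0,\dots,J_0\}$, and take the first channel whose depth-$j$ cell has the smallest count;
>    - (E2) take a uniformly random channel of $\mathcal P_s^t$.
> 4. Add each observation to the $J+1$ cells in which its channel lies.

With Algorithm 1 as the solver, a slot takes time polynomial in $S$, $|\mathcal H^t|$, $\log T$ and $1/\eta$.

### B. Parameter Design and Regret Analysis

**Theorem 2** (Regret Upper Bound). *Let $T\ge3$, $\varepsilon\in(0,1/10]$ and $\delta\le(1-9\varepsilon)\rho$. Under Assumption 1, POSA with a $\rho$-solver satisfies*
$$\mathbb E[R^\delta(T)]\le c_0\,w^{\max}S\,\min\{B_1,B_2\},$$
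*where $c_0$ is an absolute constant, $\Lambda=N\varepsilon^{-2}\ln^3T$, and*
$$B_1=\Lambda+\Lambda^{\frac\alpha{1+\alpha}}(LT)^{\frac1{1+\alpha}},\qquad B_2=N^2\varepsilon^{-4}\ln^6T+\nu T+L\,T^{1-\alpha\log_2T}.$$
*The algorithm does not use $\alpha$, $L$ or $\nu$.*

*Proof.* See Appendix A. □

The last term of $B_2$ is at most $2^{1/(4\alpha)}L$, because $x-\alpha x^2\le1/(4\alpha)$ for all $x$. Combining Theorems 1 and 2, with $\varepsilon$ and $\eta$ small enough, gives the following.

**Corollary 1.** *Fix $\delta\le0.853$ and suppose Assumption 1 holds with fixed $L$ and $\alpha$. For suitable constants $\varepsilon,\eta$ depending only on $\delta$, POSA with Algorithm 1 runs in polynomial time and*
$$\mathbb E[R^\delta(T)]\le\tilde O\Big(w^{\max}S\big(N+N^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}\big)\Big).$$
*If every $\mu_{s,n}$ is also nondecreasing, then $\mathbb E[R^\delta(T)]\le O(w^{\max}SN^2\log^6T)$. With an exact solver, which need not be efficient, both bounds hold for every fixed $\delta<1$.*

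Since $\frac1{1+\alpha}<\frac{2\alpha+1}{3\alpha+1}$ for all $\alpha>0$, the first bound improves (1) in the ratio, the exponent of $T$ and the power of $S$, with no added assumption. For $\delta=1/2$ one can take $\varepsilon=0.04$ and $\eta=0.05$. For $\delta=0.85$ one can take $\varepsilon=\eta=3\cdot10^{-4}$. The constants are large when $\varepsilon$ is small, so these comparisons concern growth rates.

For quantized SINR reports, monotonicity alone suffices. Suppose all contexts are multiples of $2^{-q}$ for an integer $0\le q\le\log_2^2T-\log_2T$. Interpolating each nondecreasing $\mu_{s,n}$ linearly between these points leaves the problem unchanged and gives $\alpha=1$, $L=2^q$ and $\nu=0$. The last term of $B_2$ is then at most $1$.

## VI. Regret Lower Bounds

The next theorem applies to all policies, including those that know $\alpha$ and $L$ and have unlimited computing power.

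**Theorem 3** (Regret Lower Bound). *Let $\delta,\alpha\in(0,1]$ and $L>0$, and let $T$ be sufficiently large in terms of $\delta,\alpha,L,N$. For every policy:*

*(a) some instance satisfying Assumption 1 has*
$$\mathbb E[R^\delta(T)]\ge\tfrac1{18}\,\delta^{3/2}w^{\max}SN^{\frac\alpha{1+\alpha}}(LT)^{\frac1{1+\alpha}};$$

*(b) if $N\ge8/\delta$, some instance satisfying Assumption 1 with $\nu=0$ has*
$$\mathbb E[R^\delta(T)]\ge\tfrac1{96}\,\delta^2w^{\max}SN^2 .$$

*Proof.* See Appendix B. □

Part (a) shows that, at a fixed ratio below $1$, not knowing the smoothness costs at most logarithmic factors. Part (b) shows that a bound polylogarithmic in $T$ for monotone probabilities must be essentially quadratic in $N$.

## VII. Conclusion

This paper gave a polynomial-time SCA algorithm that competes with 0.85 of the optimal utility without knowing the smoothness of the capture probabilities. Its regret is near-optimal for Hölder exponents $\alpha\le1$, and it is polylogarithmic when the probabilities are also monotone. The results do not cover exact regret ($\delta=1$). We leave open the best polynomial-time ratio and the optimal powers of $\log T$ and $1/\varepsilon$.

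## Appendix A: Proof of Theorem 2

For $x,y\in[0,1]$, define
$$d_\gamma(x,y)=\max\{(1-\gamma)x-y,\ (1-\gamma)y-x,\ 0\},$$
which is nonincreasing in $\gamma$. The error of sniffer $s$ in slot $t$ is
$$e_s^t=\max_{k\in\mathcal C_s^t}d_{4\varepsilon}(\hat p^t_{s,k},\mu^t_{s,k})\in[0,1].$$
If $\mathcal C_s^t$ is empty, we set $e_s^t=0$ and omit the slot from that sniffer's sums. Let $\mathcal F_t$ contain the past and the data of slot $t$, but not the random choices made in that slot.

### A. From Regret to Estimation Error

The function $f(\boldsymbol p)=1-\prod_s(1-p_s)$ has partial derivatives in $[0,1]$. It also satisfies $f(\theta\boldsymbol p)\ge\theta f(\boldsymbol p)$ for $\theta\in[0,1]$, since $\prod_s(1-\theta p_s)$ is convex in $\theta$ there. Each sniffer occupies at most one channel. So for every assignment $\boldsymbol a$,
$$u^t(\boldsymbol a;\boldsymbol\mu^t)\ge(1-4\varepsilon)\,u^t(\boldsymbol a;\hat{\boldsymbol p}^t)-w^{\max}\sum_se_s^t,$$
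and the same holds with $\boldsymbol\mu^t$ and $\hat{\boldsymbol p}^t$ exchanged.

Apply the first inequality to the solver's output and the second to an optimal assignment. The solver's output then has true utility at least $(1-4\varepsilon)^2\rho\,\mathrm{OPT}^t-2w^{\max}\sum_se_s^t$. Given $\mathcal F_t$, it is played with probability $1-\varepsilon$, and exploration has nonnegative utility. Since $(1-\varepsilon)(1-4\varepsilon)^2\ge1-9\varepsilon$,
$$\mathbb E[R^\delta(T)]\le2w^{\max}\sum_s\mathbb E\sum_te_s^t. \tag{4}$$
From now on we fix a sniffer $s$ and show that $\mathbb E\sum_te_s^t=O(\min\{B_1,B_2\})$.

### B. Three Lemmas

For a visited cell $c$, let $\bar\mu(c)$ be the average of the conditional means of its observations so far. Let $\mathcal G$ be the event that $\bar\mu(c)\in\mathcal V(c)$ for all visited cells at all times.

**Lemma 2.** $\Pr(\mathcal G)\ge1-1/T$.

*Proof.* Fix $j\le J$ and $i\le T$. Let $\xi_t$ indicate that the observation of slot $t$ falls in the $i$-th distinct depth-$j$ cell visited by $s$. This indicator is determined before $X_s^t$ is revealed.

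A variable $X\in[0,1]$ with mean $m$ satisfies $\mathbb Ee^{\theta X}\le\exp((e^\theta-1)m)$ by convexity. Hence, for $\theta=\pm\varepsilon$,
$$\exp\Big(\sum_{t'\le t}\xi_{t'}\big(\theta X_s^{t'}-(e^\theta-1)\mu^{t'}_{s,a_s^{t'}}\big)\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^{\varepsilon b}$ with probability at most $e^{-\varepsilon b}$.

Suppose neither of the two processes does so. Using $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ and $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$, we obtain for this cell, at all times,
$$(1-\varepsilon)\bar\mu C-b\le Y\le(1+\varepsilon)\bar\mu C+b.$$
A union bound gives failure probability at most $2(J+1)Te^{-\varepsilon b}=1/T$. □

For a cell $c=(n,I)$, let $\mu^+$ and $\mu^-$ be the supremum and infimum of $\mu_{s,n}$ on $I$. Call $c$ *$\Delta$-flat* if $(1-\varepsilon)\mu^+\le\mu^-+\Delta$. Let $C^t(c)$ be its count at the start of slot $t$. Put $r(C)=\min\{1,2b/C\}$, with $r(0)=1$.

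**Lemma 3.** *On $\mathcal G$, if channel $k$ lies in a $\Delta$-flat cell $c$, with $\Delta\ge0$, then*
$$d_{3\varepsilon}(\hat p^t_{s,k},\mu^t_{s,k})\le\Delta+r(C^t(c)).$$

*Proof.* Write $r=r(C^t(c))$. We may assume $r<1$, so that $r=2b/C^t(c)$. Any $m,m'\in\mathcal V(c)$ satisfy $(1-\varepsilon)m\le(1+\varepsilon)m'+r$, and hence $(1-2\varepsilon)m\le m'+r$. Since $\bar\mu(c)\in\mathcal V(c)\cap[\mu^-,\mu^+]$, the interval
$$W=\{m\in[0,1]:(1-2\varepsilon)m\le\mu^++r,\ \ (1-2\varepsilon)\mu^-\le m+r\}$$
contains $\mathcal V(c)$. It also contains $[\mu^-,\mu^+]$.

After the projection onto $\mathcal V(c)$, the running estimate lies in $W$. Every later projection is onto $\mathcal V(c')$ for a subcell $c'$ of $c$. This interval meets $[\mu^-,\mu^+]$, because it contains $\bar\mu(c')$ or equals $[0,1]$. Projecting a point of $W$ onto an interval that meets $W$ keeps it in $W$. Thus $\hat p^t_{s,k}\in W$, and flatness gives
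$$(1-3\varepsilon)\hat p^t_{s,k}\le(1-\varepsilon)(\mu^++r)\le\mu^t_{s,k}+\Delta+r,$$
$$(1-3\varepsilon)\mu^t_{s,k}\le(1-2\varepsilon)(\mu^-+\Delta)\le\hat p^t_{s,k}+\Delta+r.\qquad\square$$

**Lemma 4.** *Let $\mathcal L$ be a fixed family of cells, and let $c_t\in\mathcal L$ be $\mathcal F_t$-measurable. Suppose that, given $\mathcal F_t$, sniffer $s$ monitors a channel lying in $c_t$ with probability at least $\pi>0$. Then*
$$\mathbb E\sum_tr(C^t(c_t))\le\frac{|\mathcal L|\,\Gamma}{\pi},\qquad\Gamma:=1+2b(1+\ln T)=O(\varepsilon^{-1}\ln^2T).$$

*Proof.* Let $\chi_t$ indicate that $s$ monitors such a channel. Then $\pi\,\mathbb E\sum_tr(C^t(c_t))\le\mathbb E\sum_t\chi_t\,r(C^t(c_t))$. Whenever $\chi_t=1$, the count of $c_t$ increases. So each cell contributes at most $\sum_{C=0}^{T-1}r(C)\le\Gamma$ to the last sum. □

### C. The Bound $B_1$

Fix $j\le J_0$, and let $\mathcal L$ consist of the $N2^j$ cells of depth $j$. By Assumption 1, each is $L2^{-\alpha j}$-flat. Let $c_t$ be the cell that rule (E1) would select at depth $j$. It has the smallest count among the cells of available channels. So on $\mathcal G$, Lemma 3 gives
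$$e_s^t\le L2^{-\alpha j}+r(C^t(c_t)).$$
Lemma 4 applies with $\pi=\varepsilon/(2(J_0+1))$. By Lemma 2, the failure of $\mathcal G$ contributes at most $1$ to the expected total error. Hence
$$\mathbb E\sum_te_s^t\le1+LT2^{-\alpha j}+O(\Lambda2^j).$$

Put $x=(LT/\Lambda)^{1/(1+\alpha)}$, so that $B_1=\Lambda+\Lambda x$. If $x\le1$, take $j=0$. If $1<x\le T$, take $j=\lceil\log_2x\rceil$. Both choices give $O(B_1)$. If $x>T$, then $B_1\ge T$ and the claim follows from $e_s^t\le1$.

### D. The Bound $B_2$

*1) A small flat partition:* Let $\Delta=\nu+1/T+L2^{-\alpha J}$. Every cell of depth $J$ is $\Delta$-flat. Fix an SBS $n$ and define $\tilde\mu(\phi)=\sup_{x\le\phi}\mu_{s,n}(x)$. This function is nondecreasing, and $\mu_{s,n}\le\tilde\mu\le\mu_{s,n}+\nu$.

If a cell with endpoints $x<x'$ is not $\Delta$-flat, then
$$\tilde\mu(x)+1/T\le\mu^-+\Delta<(1-\varepsilon)\mu^+\le(1-\varepsilon)\big(\tilde\mu(x')+1/T\big).$$
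So $\ln(\tilde\mu+1/T)$ increases by more than $\varepsilon$ across this cell. Its total increase on $[0,1]$ is at most $\ln(1+T)$. Each depth therefore has at most $\varepsilon^{-1}\ln(1+T)$ non-flat cells of SBS $n$.

Start from $(n,[0,1])$ and split non-flat cells until none remains. Each split adds one cell. Doing this for every SBS gives a fixed family $\mathcal L$ of $\Delta$-flat cells, with every channel lying in exactly one, and
$$|\mathcal L|\le N\big(1+J\varepsilon^{-1}\ln(1+T)\big)=O(N\varepsilon^{-1}\ln^3T).$$
This family is used only in the analysis.

*2) Probes control all channels:* Omit the indices $s,t$, and let $\bar d=\max_{k\in\mathcal P}d_{3\varepsilon}(\hat p_k,\mu_k)$. Any two channels $k,k'$ in one group satisfy
$$(1-\varepsilon)\hat p_k\le\hat p_{k'}+1/T.$$
Indeed, below grade $G$ their estimates are within a factor $e^\varepsilon$, and at grade $G$ both are at most $1/T$.

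Let $k^+$ and $k^-$ be the probes of largest and smallest context in the group of $k$. The three channels share an SBS, so $\mu_k\le\mu_{k^+}+\nu$ and $\mu_{k^-}\le\mu_k+\nu$. Using $1-4\varepsilon\le(1-\varepsilon)(1-3\varepsilon)$, we get
$$(1-4\varepsilon)\mu_k\le(1-\varepsilon)(\hat p_{k^+}+\bar d)+\nu\le\hat p_k+\bar d+\nu+1/T,$$
$$(1-4\varepsilon)\hat p_k\le(1-3\varepsilon)\hat p_{k^-}+1/T\le\mu_k+\bar d+\nu+1/T.$$
Thus $e_s^t\le\bar d+\nu+1/T$.

*3) Summation:* Let $c_t$ be a cell of smallest count among the cells of $\mathcal L$ in which a probe lies. On $\mathcal G$, Lemma 3 gives $\bar d\le\Delta+r(C^t(c_t))$. By rule (E2), Lemma 4 applies with $\pi=\varepsilon/(4N(G+1))$. Therefore
$$\mathbb E\sum_te_s^t\le3+2\nu T+LT2^{-\alpha J}+\frac{4N(G+1)}{\varepsilon}\,|\mathcal L|\,\Gamma .$$
The last term is $O(N^2\varepsilon^{-4}\ln^6T)$, and $2^{-\alpha J}\le T^{-\alpha\log_2T}$. The total is $O(B_2)$. Together with (4) and the bound $B_1$, this proves Theorem 2. □

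## Appendix B: Proof of Theorem 3

Give the sniffers disjoint sets of channels of weight $w^{\max}$, with independent Bernoulli outcomes. The regret is then a sum over sniffers. We draw the instance at random, independently for each sniffer. A lower bound on the average regret implies the same bound for some fixed instance.

Both constructions consist of *phases* of at most $P$ slots. Throughout a phase, a sniffer is offered the same $m$ channels. One is *good* and has mean $\Delta$, and the others have mean $0$. Given the past and the other sniffers' instances, the good channel is uniformly distributed. We claim that in every slot of the phase,
$$\Pr(\text{the sniffer takes the good channel})\le\frac{1+P\Delta}{m}. \tag{5}$$

To see this, run the policy with this sniffer's observations in the phase replaced by zeros. Its choices in that run are independent of the good channel, so each is good with probability $1/m$. The actual run agrees with that run until the sniffer first observes a $1$. The first $1$ occurs in any given slot with probability at most $\Delta/m$. A union bound proves (5).

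*(a)* Set
$$m=\lceil4/\delta\rceil,\qquad x=(4mLT/N)^{\frac1{1+\alpha}},\qquad M=\lceil x\rceil,\qquad\Delta=LM^{-\alpha},\qquad P=\lfloor1/\Delta\rfloor.$$
For large $T$ we have $M\le2x$, $\Delta\le1$ and $NM\ge m$.

From the $NM$ pairs $(n,i/M)$ with $1\le i\le M$, form $\lfloor NM/m\rfloor$ disjoint blocks of size $m$. Choose one good pair uniformly and independently in each block. Define
$$\mu_{s,n}(\phi)=\max_{y:\ (n,y)\text{ good}}\big(\Delta-L|\phi-y|^\alpha\big)_+,$$
where an empty maximum is $0$. Since $\alpha\le1$, this function satisfies Assumption 1. It equals $\Delta$ at good pairs and $0$ at the other grid pairs.

Offer each block for one phase of $P$ slots, stopping at slot $T$. The phases fill the horizon, because
$$\lfloor NM/m\rfloor P\ge\frac{NM^{1+\alpha}}{4mL}\ge T.$$
By (5), the good channel is taken with probability at most $2/m\le\delta/2$. So the expected regret is at least $w^{\max}ST\delta\Delta/2$. Finally, $\Delta\ge L(2x)^{-\alpha}$ and $4m\le20/\delta$ give
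$$T\Delta\ge\tfrac12(\delta/20)^{1/2}N^{\frac\alpha{1+\alpha}}(LT)^{\frac1{1+\alpha}}.$$
Since $4\sqrt{20}<18$, part (a) follows.

*(b)* Let $\Delta=\min\{1,LN^{-\alpha}\}$ and $P=\lfloor\delta N/(8\Delta)\rfloor$. Since $\delta N\ge8$, we have $P\Delta\ge\delta N/16$. For each sniffer, draw a uniform permutation $\sigma$ of $\{1,\dots,N\}$ and define
$$\mu_{s,n}(\phi)=\Big(\Delta-L\big(\sigma(n)/N-\phi\big)_+^\alpha\Big)_+ .$$
This function is nondecreasing and satisfies Assumption 1. It equals $\Delta$ for $\phi\ge\sigma(n)/N$ and $0$ for $\phi\le(\sigma(n)-1)/N$.

In phase $i=1,\dots,\lfloor N/2\rfloor$, of length $P$, offer one channel with context $i/N$ from each SBS with $\sigma(n)\ge i$. These phases fit into the horizon when $T\ge NP/2$. Afterwards, set all weights to zero.

Phase $i$ offers $m=N-i+1\ge N/2$ channels. Only the channel of SBS $\sigma^{-1}(i)$ is good, and it is uniform given the past. By (5), it is taken with probability at most $2/N+\delta/4\le\delta/2$. Each phase therefore contributes expected regret at least $w^{\max}P\Delta\,\delta/2\ge w^{\max}\delta^2N/32$ per sniffer. There are at least $N/3$ phases, which proves (b). □
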